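\documentclass[letterpaper,10pt,twocolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\renewcommand{\t}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\uff}{\bm{u}_{\rm ff}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Jopt}{J_{\rm opt}}
\newcommand{\Jaff}{J_{\rm aff}}
\newcommand{\Jsdp}{J_{\rm sdp}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Convexity and Complexity of Discrete Time Wasserstein Covariance Steering under Information Constraints}
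\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covariance steering for discrete time linear systems with nondegenerate Gaussian noise and a squared Wasserstein distance terminal cost, when each input may read only a prescribed nonempty set of samples. A sample is the uncontrolled state of one subsystem at one time. This model covers block sparsity constraints on the transformed history feedback gain, as well as one-step delayed sharing of state measurements. For a convex quadratic cost, every such pattern gives a convex problem with an affine optimal policy. We show that for the Wasserstein cost the patterns fall into three classes, according to the samples that all inputs have in common. If every subsystem has a common sample, an explicit semidefinite program gives the optimal cost over all measurable policies, and an affine policy attains it. If only some subsystems have one, the same program gives the optimal cost, but affine policies can be worse by an arbitrarily large factor. For every fixed pattern with no common sample, it is NP-hard to approximate the optimal cost of an $n$-dimensional time-varying system within a factor $2^{n^c}$, for any constant $c$, whether the policies are affine or arbitrary. In particular, a block diagonal transformed gain makes the problem intractable over two time steps, whereas giving every input the initial state makes it a semidefinite program under any pattern.
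\end{abstract}

\section{Introduction}
In this work, we ask what the controller must know for covariance steering with a Wasserstein terminal cost to be a convex problem. The task is to bring the state of a noisy linear system close in distribution to a given Gaussian, using little control energy. Balci, Halder and Bakolas \cite{BHB} analyzed it as an optimization over a transformed feedback gain $\Th$, in which causality appears as a list of blocks that must vanish. They showed that the objective is nonconvex, and sought conditions that restore convexity. Other lists of vanishing blocks describe truncated histories, communication delays and decentralized actuators. We determine for which lists the problem has an exact convex reformulation, for which it is solved by affine policies, and for which it is intractable.

\textit{Literature review:} Covariance control goes back to \cite{HS}; see \cite{CGP} for the finite horizon theory. The Wasserstein terminal cost was introduced in \cite{HW}, and its discrete time version was cast as a difference of convex functions program in \cite{BB1,BB2}. For a controller with full state information, Balci and Bakolas \cite{BB3} later found an exact semidefinite program (SDP). They use memoryless feedback with an added random term, and show that this term vanishes at the optimum when the state matrices are invertible. Liu, Rapakoulias and Tsiotras \cite{LRT} treated an exact terminal covariance, and the optimality of Markovian policies under chance constraints is studied in \cite{KO}. These works, like those on output feedback \cite{CGPo,ROT}, concern a single controller with access to all the measurements. Truncated gains are used in \cite{BB2,BB3} to lower the computational cost, and are optimized there by local methods.

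For convex quadratic costs, information constraints are well understood. Affine policies are optimal in static Gaussian teams \cite{Radner} and in partially nested ones \cite{HC}, and this survives the addition of convex quadratic constraints \cite{Gattami}. Quadratic invariance makes the linear design problem convex \cite{RL}. The classical negative results rely on nonnested information \cite{Wit68,PT} or on finite alphabets \cite{TA}. The Wasserstein cost is not the expectation of a function of the state, so none of these results applies to it.

\textit{Main contributions:} We consider systems with nondegenerate Gaussian noise in which each input reads a nonempty set of samples of the uncontrolled state. A sample is \emph{common} if every input reads it. Theorem~\ref{thm:main} classifies all such patterns as follows, where each entry refers to the worst case over the dimensions and the time-varying system data.
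\begin{center}\small
\begin{tabular}{lll}
\hline
Subsystems with a & Optimal cost over & Affine\\
common sample & all policies & policies\\
\hline
all & exact SDP & optimal\\
some, not all & exact SDP & unbounded loss\\
none & NP-hard to approx. & unbounded loss\\
\hline
\end{tabular}
\end{center}
The full information problem of \cite{BHB,BB3} is one pattern in the first row. The last row contains partially nested, quadratically invariant patterns, so the criteria for tractability from linear quadratic control fail for distribution steering. The hardness holds for each fixed pattern in that row, and against all measurable policies.

The reason for the split is that reaching a target distribution may require the inputs to create correlated randomness. One common scalar lets nonlinear policies do so, and $n$ common scalars let affine policies do so. With no common sample, the inputs must build the target from the correlations between their measurements, and we show that this can encode a satisfiability problem.

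\textit{Outline of the paper:} Section~\ref{s:prelim} fixes notation. Section~\ref{s:problem} defines the problem and its semidefinite relaxation. Sections~\ref{s:common} and~\ref{s:hard} treat patterns with and without a common sample, and Section~\ref{s:class} completes the classification. Section~\ref{s:concl} lists the questions left open. Three technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{s:prelim}
\subsubsection*{Norms} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\bm 1$ for a vector of ones. For a random vector $X$ we set $\|X\|:=(\E|X|^2)^{1/2}$, and for scalar random variables $\langle X,X'\rangle:=\E[XX']$. For a linear map, $\|\cdot\|$ is the operator norm.

\subsubsection*{Wasserstein distance} The distance $W_2(X,X')$ is the minimum of $\|X-X'\|$ over all couplings of the laws of $X$ and $X'$. We also allow laws as arguments. If the means are $\mu,\mu'$ and the covariances are $\Sigma,\Sigma'$, then \cite{Gelbrich}
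\begin{equation}\label{eq:gelbrich}
W_2^2(X,X')\ge|\mu-\mu'|^2+\min_C\,\tr(\Sigma+\Sigma'-2C),
\end{equation}
where $C$ is subject to $\left[\begin{smallmatrix}\Sigma&C\\C\t&\Sigma'\end{smallmatrix}\right]\succeq0$. Equality holds when both laws are Gaussian.

\subsubsection*{Mehler's formula} Let $(y_j,y_j')$, $j=1,\dots,r$, be independent Gaussian pairs with standard marginals and correlations $\rho_j$. The normalized Hermite products $h_\kappa$, $\kappa\in\{0,1,\dots\}^r$, form an orthonormal basis of $L^2(\cN(0,I_r))$. Those of degree one are the coordinates, and \cite{Janson}
\begin{equation}\label{eq:mehler}
\E[h_\kappa(y')\mid y]=\rho^\kappa h_\kappa(y),\qquad\rho^\kappa:=\textstyle\prod_j\rho_j^{\kappa_j}.
\end{equation}

\subsubsection*{An NP-complete problem} Let $L$ be an $\ell\times r$ matrix of nonnegative integers in which each row sums to four. It is NP-complete to decide whether
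\begin{equation}\label{eq:sat}
Ls=0\quad\text{for some }s\in\{-1,1\}^r.
\end{equation}
Indeed, this is satisfiability for the relation ``exactly two of four'', which lies in none of the six tractable classes of Schaefer's dichotomy theorem \cite{Schaefer}.

\section{Problem Set up}\label{s:problem}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\quad k=0,\dots,N-1,
\end{equation}
with $x_k\in\R^n$. The vectors $x_0\sim\cN(\mu_0,S_0)$ and $w_k\sim\cN(0,I_n)$ are independent. Throughout, $S_0\succ0$ and every $G_k$ is invertible. The \emph{uncontrolled state} is
\[
\hat x_0=x_0-\mu_0,\qquad\hat x_{k+1}=A_k\hat x_k+G_kw_k.
\]
The vector $\xh$ that stacks $\hat x_0,\dots,\hat x_N$ has covariance $\tilde S\succ0$ \cite[Prop.~1]{BHB}. If $\bm u\in\R^p$ stacks all the inputs, then
\[
x_N=\Phi\mu_0+\bm F\xh+H\bm u,
\]
where $\Phi:=A_{N-1}\cdots A_0$, $\bm F\xh:=\hat x_N$, and $H$ has the block columns $A_{N-1}\cdots A_{k+1}B_k$.

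The state is partitioned into $q$ subsystems. A \emph{sample} is a pair $\sigma=(t,\nu)$ with $0\le t<N$ and $1\le\nu\le q$. Its value $\hat x_\sigma$ is the $\nu$th block of $\hat x_t$. The input $\bm u$ is partitioned into \emph{channels} $u^1,\dots,u^m$. Channel $i$ is a part of $u_{k_i}$, and it reads a nonempty set $O_i$ of samples with $t\le k_i$. We call $(N,q,(k_i,O_i)_{i\le m})$ a \emph{pattern}, and call the samples in $\bigcap_iO_i$ \emph{common}.

An \emph{instance} of a pattern specifies the positive dimensions of the subsystems and channels, the data in \eqref{eq:sys}, a weight $\lambda>0$, and a target $\cN_d:=\cN(\mu_d,S_d)$ with $S_d\succ0$. In statements about complexity these data are rational.

A policy is \emph{admissible} if each $u^i$ is a square integrable Borel function of $(\hat x_\sigma)_{\sigma\in O_i}$. Its cost is
\begin{equation}\label{eq:cost}
J(\bm u):=\E|\bm u|^2+\lambda W_2^2(x_N,\cN_d).
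\end{equation}
Let $\Jopt$ be the infimum of $J$ over all admissible policies, and $\Jaff$ the infimum over the affine ones.

Let $\cH$ be the Euclidean space of random variables spanned by the entries of $\xh$, and let $V_i\subset\cH$ be spanned by the entries that channel $i$ reads. The affine admissible policies are
\[
\bm u=\uff+\Th\xh,\qquad\Th\in\cU,
\]
where $\cU$ is the space of matrices for which the entries of the $i$th block of $\Th\xh$ lie in $V_i$. This $\Th$ is the transformed gain of \cite{BB1,BHB}. The condition $\Th\in\cU$ says that its blocks outside the pattern vanish.

\begin{remark}\label{rem:nested}
Suppose that $O_j\subset O_i$ whenever channel $i$ reads a sample at a time later than $k_j$. Then each channel can recompute, and subtract, all the inputs that have affected its measurements. Reading the true states is therefore equivalent to reading the uncontrolled ones. This is the static reduction of partially nested teams \cite{HC}.
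\end{remark}

\begin{example}\label{ex:patterns}
(a) Take $q=1$ and one channel at each time $k$, and identify samples with their times. The choice $O_k=\{0,\dots,k\}$ is the problem of \cite{BHB}. The choice $O_k=\{k\}$ is the block diagonal truncation in \cite[Sec.~VI]{BB3}.

(b) In one-step delayed sharing there is a channel for each pair $(k,\nu)$. It reads the sample $(k,\nu)$ and all samples before time $k$. Remark~\ref{rem:nested} applies to this pattern.
\end{example}

We now relax the problem by giving the channels a shared random source. A \emph{dithered policy} has the form
\begin{equation}\label{eq:dither}
\bm u=\uff+\Th\xh+\bm d,\quad\Th\in\cU,\quad\bm d\sim\cN(0,\Delta),
\end{equation}
with $\bm d$ independent of $\xh$. As in \cite{BB3,LRT}, we take the input covariance $Y$ as a variable. Set
\begin{align*}
J_1(\uff)&:=|\uff|^2+\lambda|\Phi\mu_0+H\uff-\mu_d|^2,\\
\Sigma&:=\bm F\tilde S\bm F\t+H\Th\tilde S\bm F\t+\bm F\tilde S\Th\t H\t+HYH\t,
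\end{align*}
and let $\Jsdp$ be the value of
\begin{subequations}\label{eq:sdp}
\begin{align}
\min\;\;&J_1(\uff)+\tr Y+\lambda\tr(\Sigma+S_d-2C)\\
\text{s.t.}\;\;&\Th\in\cU,\quad\begin{bmatrix}Y&\Th\\\Th\t&\tilde S^{-1}\end{bmatrix}\succeq0,\label{eq:lmi}\\
&\begin{bmatrix}\Sigma&C\\C\t&S_d\end{bmatrix}\succeq0.
\end{align}
\end{subequations}
The quadratic $J_1$ is minimized separately, and the rest is an SDP in $(\Th,Y,C)$.

\begin{proposition}\label{prop:sdp}
The value $\Jsdp$ is the minimum cost of a dithered policy, and $\Jsdp\le\Jopt\le\Jaff$. It can be computed to additive accuracy $\epsilon$ in time polynomial in the size of the instance and in $\log(1/\epsilon)$.
\end{proposition}
\begin{proof}
By a Schur complement, the inequality in \eqref{eq:lmi} says that $Y=\Th\tilde S\Th\t+\Delta$ with $\Delta\succeq0$. The policy \eqref{eq:dither} has input covariance $Y$ and terminal covariance $\Sigma$. Minimizing over $C$ gives its cost, by the equality case of \eqref{eq:gelbrich}. The objective is at least $|\uff|^2+\tr Y$, so its feasible sublevel sets are compact and the minimum is attained.

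Now let $\bm u$ be admissible. Projecting onto the constants and onto $\cH$, write $\bm u=\uff+\Th\xh+\bm d$, where $\bm d$ is centered and uncorrelated with $\xh$. An element of $\cH$ orthogonal to $V_i$ is independent of $V_i$, and hence of $u^i$. Therefore $\Th\in\cU$. Replace $\bm d$ by an independent Gaussian vector with the same covariance. This preserves the first two moments of $(\bm u,x_N)$, so by \eqref{eq:gelbrich} it does not increase the cost. Thus $\Jsdp\le\Jopt$.

Finally, $(\Th,Y,C)=(0,I,0)$ is strictly feasible. We may bound $\tr Y$ by one plus the objective at this point. The feasible set then contains a ball around this point and lies in another ball, and both radii have polynomial bit size. The ellipsoid method \cite{GLS} gives the last claim.
\end{proof}

\section{Patterns with a Common Sample}\label{s:common}
We show that common information can take the place of the dither. The arguments of this section apply to arbitrary subspaces $V_i\subset\cH$, a policy being admissible when each $u^i$ is a function of the variables in $V_i$.

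\begin{theorem}\label{thm:common}(\textbf{Exactness of the SDP})
Let $V:=\bigcap_iV_i$.

(i) If $\dim V\ge1$, then $\Jopt=\Jsdp$.

(ii) If $\dim V\ge n$, then $\Jaff=\Jopt=\Jsdp$. An optimal affine policy is obtained from a solution of \eqref{eq:sdp} by at most $p$ rank one updates of $\Th$.
\end{theorem}
\begin{proof}
Fix an optimal dithered policy \eqref{eq:dither}.

(i) Choose $\eta\in V$ with $\|\eta\|=1$, and write $\xh=\bm c\,\eta+\xh'$ with $\xh'$ independent of $\eta$. Let $\psi_M$ and $\eta_M$ be given by Lemma~\ref{lem:digits}. The policy
\[
\bm u_M:=\uff+\Th\xh+\Delta^{1/2}\psi_M(\eta)
\]
is admissible. Put $\xh_M:=\bm c\,\eta_M+\xh'$. The pair $(\xh_M,\Delta^{1/2}\psi_M(\eta))$ has the law of $(\xh,\bm d)$, and $\|\xh_M-\xh\|\to0$. So the joint law of the input and the terminal state under $\bm u_M$ converges in $W_2$ to the one under \eqref{eq:dither}. Hence $J(\bm u_M)\to\Jsdp$.

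(ii) Let $\xi$ be a vector of $n$ orthonormal elements of $V$. Write the dither as a sum of at most $p$ terms $\beta\omega$, where $\beta\in\R^p$ and the scalars $\omega$ are independent standard normals. Single out one such term, and write
\[
\bm u=U\xi+\beta\omega+\bm u',\qquad x_N=Z\xi+H\beta\omega+x',
\]
with $(\bm u',x')$ independent of $(\xi,\omega)$. Replace $\omega$ by $a\t\xi$, where $a$ is given by Lemma~\ref{lem:absorb}. The terminal state stays Gaussian with the same mean and covariance, and $\E|\bm u|^2$ does not increase. The new gain lies in $\cU$, because every channel reads $\xi$. Repeating this step removes the whole dither.
\end{proof}

\begin{remark}\label{rem:sharp}
The threshold $n$ in (ii) cannot be lowered. Take $N=1$, $A_0=0$, $B_0=KI$, $G_0=I/2$, $S_d=I$ and zero means, with one channel that reads $n-1$ entries of $x_0$. Under an affine policy, $x_1$ has standard deviation $1/2$ in some direction. So $\Jaff\ge\lambda/4$, whereas $\Jsdp\le n/K^2$.
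\end{remark}

\begin{remark}
The updates in (ii) preserve the terminal law and do not increase the energy. Hence, when $\dim V\ge n$, the corresponding SDPs for an energy budget, or for a prescribed terminal mean and covariance, are exact as well. Under our standing assumptions, this covers the truncated disturbance feedback of \cite{BB2}, in which every input keeps $x_0$.
\end{remark}

The same two constructions solve the problem without common information if the channels read subsets of a family of \emph{independent} signals. Let $\xi_1,\dots,\xi_h$ be independent standard normal vectors with entries in $\cH$, and suppose that each $V_i$ is spanned by the entries of some of them. In \eqref{eq:sdp}, replace \eqref{eq:lmi} by
\begin{equation}\label{eq:indep}
\Th\xh=\sum_jU_j\xi_j,\quad Y=\sum_jY_j,\quad\begin{bmatrix}Y_j&U_j\\U_j\t&I\end{bmatrix}\succeq0,
\end{equation}
where $Y_j$ vanishes outside the rows and columns of the channels that read $\xi_j$.

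\begin{proposition}\label{prop:indep}
In this setting, $\Jopt$ is the value of the modified SDP. If every $\xi_j$ has at least $n$ entries, an affine policy attains it.
\end{proposition}
\begin{proof}
The modified SDP minimizes the cost over dithered policies with $\Delta=\sum_j\Delta_j$, where $\Delta_j=Y_j-U_jU_j\t\succeq0$ is supported on the readers of $\xi_j$. The residual $\bm d$ in the proof of Proposition~\ref{prop:sdp} is the sum of the uncorrelated vectors
\[
\E[\bm d\mid\xi_1,\dots,\xi_j]-\E[\bm d\mid\xi_1,\dots,\xi_{j-1}].
\]
The $j$th of them vanishes on the channels that do not read $\xi_j$. So $\Cov\bm d$ has the required form, which gives the lower bound. For the upper bounds, apply the proof of Theorem~\ref{thm:common} to each $\Delta_j$, taking $\eta$ or $\xi$ from the entries of $\xi_j$. Only the readers of $\xi_j$ are affected.
\end{proof}

\section{Patterns without a Common Sample}\label{s:hard}
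In this section we fix a pattern with $\bigcap_iO_i=\emptyset$. Constants in $O(\cdot)$ depend only on this pattern. We reduce \eqref{eq:sat} to the steering problem.

The plan is as follows. We split the channels into two groups that observe correlated vectors $y$ and $y'$, and we ask them to output a pair with the law of $(y,y')$. The only way to do this is to output $y$ and $y'$ themselves, with the same coordinates negated in both. A sign vector $s$ is thus all that a policy can choose. Two further blocks of the state test whether $Ls=0$.

\subsection{The instance}
Number the samples $1,\dots,P$, where $P:=Nq$, first by time and then by subsystem. Let
\[
\alpha:=\min_i\max O_i,
\]
let $a$ be a channel with $\max O_a=\alpha$, and let $\tau$ be the time of sample $\alpha$. Every channel acts at a time $k_i\ge\tau$. Let $\cA$ be the set of channels that read $\alpha$, and let $\cB$ be the set of the others. Then $a\in\cA$. The set $\cB$ is nonempty because $\alpha$ is not common, and each of its channels reads a sample $\sigma>\alpha$. Fix $b\in\cB$.

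Let $L$ be as in \eqref{eq:sat}. For $j=1,\dots,r$ put
\begin{equation}\label{eq:rho}
t_j:=\frac14-\frac{j-1}{20r},\qquad\rho_j:=\frac{2t_j}{1+t_j^2}.
\end{equation}
Then $1/3<\rho_j<1/2$ and $\rho_j-\rho_{j+1}\ge1/(20r)$. The matrices $D:=\diag(\rho_j)$ and $D':=(I-D^2)^{1/2}$ are rational. Let $K$ be a positive integer, to be chosen later, and set
\[
\varepsilon:=K^{-2},\qquad\lambda:=K,\qquad\mu_0=\mu_d=0.
\]
Below, all the $\eta_\sigma$ and $\omega_t$ are independent standard normal vectors.

\subsubsection*{Signals} Each subsystem contains a \emph{signal} in $\R^r$ that the inputs do not affect. Its value in sample $\sigma$ is
\begin{equation}\label{eq:signal}
g_\sigma:=\begin{cases}\eta_\sigma,&\sigma\le\alpha,\\Dg_{\sigma-1}+D'\eta_\sigma,&\sigma=\alpha+1,\\g_{\sigma-1}+\varepsilon\eta_\sigma,&\sigma>\alpha+1.\end{cases}
\end{equation}
At time $N$ the signals are reset to $\varepsilon$ times fresh standard noise. Unrolling $q$ steps of \eqref{eq:signal} expresses the signals at one time through the last signal at the previous time and $q$ fresh noise vectors. The coefficient of the noise is block triangular and invertible, so this is a system of the form \eqref{eq:sys} with a nondegenerate initial state. We write
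\[
y:=g_\alpha,\qquad y':=g_{\alpha+1},\qquad f:=Ly'.
\]
The vectors $y,y'$ are standard normal, with cross covariance $D$.

\subsubsection*{Register} Subsystem 1 also contains a \emph{register}
\[
z=(z^1,\dots,z^m,z',z'')\in(\R^r)^m\times\R\times\R^\ell,
\]
so that $n=(q+m)r+\ell+1$. Each channel has dimension $r$, and we write $v^i:=Ku^i$. Channel $i$ adds $v^i$ to $z^i$, and channel $b$ also adds $K\bm1\t v^b$ to $z'$. The register starts at $z_0=\varepsilon\omega_0$ and obeys
\[
z_{t+1}=\mathbb I_{\{t>\tau\}}\,z_t+(\text{additions at time }t)+\varepsilon\omega_{t+1},
\]
with one exception. In the last step we set $z''_N:=K\zeta+Lg_P$, where $\zeta$ consists of the last $\ell$ entries of $\omega_N$. The noise matrices are again invertible.

No addition is erased, since $k_i\ge\tau$. Hence every policy satisfies $\|x_N-X\|=O(\varepsilon\sqrt n)$, where, with the signals listed first,
\begin{equation}\label{eq:X}
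X:=(0,\;v^1,\dots,v^m,\;K\bm1\t v^b,\;K\zeta+f).
\end{equation}

\subsubsection*{Target} Put $y^i:=y$ for $i\in\cA$ and $y^i:=y'$ for $i\in\cB$. Define
\begin{equation}\label{eq:X0}
X^\circ:=(0,\;y^1,\dots,y^m,\;K\bm1\t y',\;K\zeta)
\end{equation}
and $S_d:=\Cov X^\circ+\varepsilon^2I$. Then, for every policy,
\begin{equation}\label{eq:close}
|W_2(x_N,\cN_d)-W_2(X,X^\circ)|=O(\sqrt n/K^2).
\end{equation}

\subsection{Upper bounds on the cost}
\begin{proposition}\label{prop:yes}
For every $L$ we have $\Jsdp=O(n^3/K)$. If \eqref{eq:sat} has a solution, then also $\Jaff=O(n^3/K)$.
\end{proposition}
\begin{proof}
We absorb the term $f$ in \eqref{eq:X} by a small rotation of $\cH$. Define
\[
\Xi h:=\sum_{l=1}^\ell\big(\langle h,\zeta_l\rangle f_l-\langle h,f_l\rangle\zeta_l\big),\qquad h\in\cH.
\]
This map is skew symmetric, $\|\Xi\|\le2\|L\|_F\le8\sqrt\ell$, and $\Xi\zeta_l=f_l$. So $Q:=\exp(\Xi/K)$ is orthogonal, and applying it to each entry of a vector with entries in $\cH$ preserves the law of that vector. Moreover,
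\begin{equation}\label{eq:rot}
\|Q-I\|=O\Big(\frac{\sqrt n}{K}\Big),\quad\|KQ\zeta-K\zeta-f\|=O\Big(\frac{n^{3/2}}K\Big).
\end{equation}
The second bound uses $\|Q-I-\Xi/K\|\le\|\Xi\|^2/(2K^2)$.

For the first claim, let $(v^1,\dots,v^m)$ be a dither with the law of $(y^1,\dots,y^m)$. Replacing the last block of $X$ by $KQ\zeta$ gives a vector with the law of $X^\circ$. So $W_2(X,X^\circ)=O(n^{3/2}/K)$. The energy is $O(n/K^2)$, and \eqref{eq:close} gives $J=O(n^3/K)$.

Now suppose that $Ls=0$, and let $D_s:=\diag(s)$. For $i\in\cA$ take $v^i:=D_sy$. For $i\in\cB$ take $v^i:=D_sg_\sigma$, where $\sigma\in O_i$ and $\sigma>\alpha$. This policy is linear and admissible, and $\|v^i-D_sy^i\|=O(\varepsilon\sqrt r)$. Since $(D_sy,D_sy')$ has the law of $(y,y')$, the vector
\[
X^s:=(0,\;D_sy^1,\dots,D_sy^m,\;Ks\t y',\;K\zeta)
\]
has the law of $X^\circ$, and so does $QX^s$. The equation $Ls=0$ enters through
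\[
\Xi(s\t y')=-\textstyle\sum_l(Ls)_l\,\zeta_l=0.
\]
Thus $Q$ leaves the large entry $Ks\t y'$ unchanged. Together with \eqref{eq:rot}, this gives $\|X-QX^s\|=O(n^{3/2}/K)$, and we conclude as before.
\end{proof}

\subsection{A lower bound for all policies}
\begin{proposition}\label{prop:no}
There is a constant $c_0>0$, depending only on the pattern, with the following property. If an admissible policy has $W_2(X,X^\circ)\le c_0r^{-4}$, then \eqref{eq:sat} has a solution.
\end{proposition}
\begin{proof}
Let $\delta:=W_2(X,X^\circ)$, and take $c_0\le1/(6m)$. Extend the probability space so that it carries an optimal coupling. We obtain a copy $(\tilde y,\tilde y',\tilde\zeta)$ of $(y,y',\zeta)$ such that
\begin{subequations}
\begin{gather}
\|v^i-\tilde y\|\le\delta\;\;(i\in\cA),\quad\|v^i-\tilde y'\|\le\delta\;\;(i\in\cB),\label{eq:c1}\\
K\|\bm1\t v^b-\bm1\t\tilde y'\|\le\delta,\quad\|K\zeta+f-K\tilde\zeta\|\le\delta.\label{eq:c2}
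\end{gather}
\end{subequations}

\emph{Step 1: reduction to two decision makers.} For $\sigma<\alpha$ let $\chi_\sigma:=\hat x_\sigma$. Let $\chi_\alpha$ be the register part of $\hat x_\alpha$, which may be empty. Let $\chi_+$ collect the $\eta_\sigma$ with $\sigma>\alpha+1$ and the $\omega_t$ with $\tau<t<N$. The register has no memory up to time $\tau+1$, and subsystem 1 comes first at each time. Therefore
\[
(y,y'),\;\chi_1,\dots,\chi_\alpha,\;\chi_+
\]
are independent, sample $\alpha$ is a function of $(y,\chi_\alpha)$, and every later sample is a function of $(y',\chi_+)$.

We define a $\sigma$-field $\cF_i$ for which $v^i$ is measurable. It is generated by the $\chi_\sigma$ with $\sigma\in O_i$ and $\sigma\le\alpha$, together with
\[
\begin{cases}y,&i=a,\\y,\ \eta_{\alpha+1},\ \chi_+,&i\in\cA\setminus\{a\},\\y',\ \chi_+,&i\in\cB.\end{cases}
\]
Within each group, the $\cF_i$ are generated by subfamilies of one independent family. Hence the product of the operators $\E[\,\cdot\mid\cF_i]$ over a group is the conditional expectation given the variables that the whole group shares. Write these variables as $(y,\chi_\cA)$ for $\cA$ and $(y',\chi_\cB)$ for $\cB$.

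No $\chi_\sigma$ occurs in both lists, because no sample is common. The variable $\chi_+$ does not occur in $\chi_\cA$, because $a\in\cA$. So $(y,y')$, $\chi_\cA$ and $\chi_\cB$ are independent. Let
\[
\bar v:=\E[v^a\mid y,\chi_\cA],\qquad\bar v':=\E[v^b\mid y',\chi_\cB].
\]
For $i\in\cA$, \eqref{eq:c1} gives $\|v^a-\E[v^a\mid\cF_i]\|\le\|v^a-v^i\|\le2\delta$. Conditional expectations are contractions, so telescoping their product gives $\|v^a-\bar v\|\le2m\delta$. The same argument applies to $\cB$. Thus
\[
\|\bar v-\tilde y\|\le3m\delta,\qquad\|\bar v'-\tilde y'\|\le3m\delta.
\]

\emph{Step 2: the signs.} By Lemma~\ref{lem:rigid}, there is $s\in\{-1,1\}^r$ with $\|\tilde y'-D_sy'\|=O(r^{3/2}\sqrt\delta)$. By \eqref{eq:c1}, the scalar $\pi:=\bm1\t v^b$ then satisfies
\begin{equation}\label{eq:pi}
\|\pi-s\t y'\|=O(r^2\sqrt\delta),\qquad\|\pi\|=O(\sqrt r).
\end{equation}

\emph{Step 3: the equations.} The noise $\zeta$ is independent of all the inputs, and $\tilde\zeta$ is independent of $\tilde y'$. Therefore
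\begin{align*}
\langle\pi,f_l\rangle&=\langle\pi,K\zeta_l+f_l\rangle\\
&=\langle\pi,K\zeta_l+f_l-K\tilde\zeta_l\rangle+K\langle\pi-\bm1\t\tilde y',\tilde\zeta_l\rangle.
\end{align*}
By \eqref{eq:c2}, this is at most $\delta\|\pi\|+\delta$ in absolute value. Since $\|f_l\|\le4$, \eqref{eq:pi} yields
\[
|(Ls)_l|=|\langle s\t y',f_l\rangle|=O(r^2\sqrt\delta)=O(\sqrt{c_0}).
\]
For small $c_0$ this is less than one. As $(Ls)_l$ is an integer, it is zero.
\end{proof}

\begin{theorem}\label{thm:hard}(\textbf{Hardness})
Fix a pattern with no common sample. Given $L$ and an integer $R\ge2$ in binary, one can construct in polynomial time an instance of the pattern with $\Jsdp\le1$ such that
\begin{align*}
\Jopt\le\Jaff&\le1&&\text{if \eqref{eq:sat} has a solution,}\\
\Jaff\ge\Jopt&\ge R&&\text{otherwise.}
\end{align*}
Consequently, for every constant $c$, it is NP-hard to approximate either $\Jopt$ or $\Jaff$ within a factor $2^{n^c}$.
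\end{theorem}
\begin{proof}
Take $K:=c_1Rn^8$, where $c_1$ is a large integer that depends on the pattern. Proposition~\ref{prop:yes} gives the upper bounds. If an admissible policy has $J\le R$, then \eqref{eq:close} gives
\[
W_2(X,X^\circ)\le\sqrt{R/K}+O(\sqrt n/K^2)\le c_0r^{-4},
\]
so \eqref{eq:sat} has a solution by Proposition~\ref{prop:no}. For the last claim, note that $n$ does not depend on $R$. We may therefore take $R=2\cdot4^{\lceil n^c\rceil}$, which has polynomially many digits.
\end{proof}

\begin{remark}
Theorem~\ref{thm:hard} also holds if each channel has its own independent random seed. It suffices to add the seeds to the independent families in Step~1. For fixed $R$, all numerators and denominators in the instance are polynomially bounded in $n$, so the problem is NP-hard in the strong sense.
\end{remark}

\section{Classification of the Patterns}\label{s:class}
It remains to show that affine policies can fail whenever Theorem~\ref{thm:common}(ii) does not cover all the instances of a pattern.

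\begin{proposition}\label{prop:gap}
Fix a pattern in which some subsystem has no common sample. For every $R$, it has an instance with $\Jopt\le1$ and $\Jaff\ge R$.
\end{proposition}
\begin{proof}
Number the samples as before, and let $d:=P+1$. Give each subsystem a scalar signal, with $g_1=\eta_1$ and $g_\sigma=g_{\sigma-1}+\varepsilon\eta_\sigma$ for a parameter $\varepsilon>0$. At time $N$, reset the signals to $K^{-1}$ times fresh standard noise. In a subsystem with no common sample, place a register $(z^1,\dots,z^m)\in(\R^d)^m$ with $z_0=K^{-1}\omega_0$ and
\[
z_{t+1}=z_t+(\text{additions at time }t)+K^{-1}\omega_{t+1}.
\]
Channel $i$ adds $v^i:=Ku^i\in\R^d$ to $z^i$.

Let $v^\circ:=(\xi,\dots,\xi)$ with $\xi\sim\cN(0,I_d)$. Take zero means, $\lambda:=K$ and $S_d:=\diag(0,\Cov v^\circ)+K^{-2}I$. For $v:=(v^1,\dots,v^m)$ we then have
\[
W_2(x_N,\cN_d)=W_2(v,v^\circ)+O(1/K),
\]
uniformly in $\varepsilon$ and in the policy.

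Let $V_i^+\supset V_i$ be spanned by $\eta_1,\dots,\eta_P$ and by the register entries that channel $i$ reads. These spaces do not depend on $K$ or $\varepsilon$. The uncontrolled register entries are linearly independent, and none is read by all channels. So $\bigcap_iV_i^+$ is the span of the $\eta_\sigma$, and has dimension $P$.

Consider the finite dimensional space of those $v$ for which the entries of $v^i$ lie in $\R+V_i^+$. On this space $W_2(v,v^\circ)$ is continuous and coercive. It has no zero, since a zero would have $v^1=\dots=v^m\sim\cN(0,I_d)$ and would give $d>P$ orthonormal elements of $\bigcap_iV_i^+$. So its minimum $\delta_0$ is positive, and $\Jaff\ge K\delta_0^2/2$ for all large $K$ and all $\varepsilon$.

On the other hand, some Borel map sends $\cN(0,1)$ to $\cN(0,I_d)$, and Lipschitz maps are dense in $L^2$. Choose a Lipschitz $\psi:\R\to\R^d$ with $W_2(\psi(\eta_1),\xi)\le1/K$. Let $v^i:=\psi(g_\sigma)$ for some $\sigma\in O_i$, and take $\varepsilon$ so small that $\|v^i-\psi(\eta_1)\|\le1/K$ for all $i$. This policy has $W_2(v,v^\circ)=O(1/K)$ and energy $O(1/K^2)$, so its cost is $O(1/K)$. A large $K$ gives the claim.
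\end{proof}

\begin{theorem}\label{thm:main}(\textbf{Classification})
For the problem of Section~\ref{s:problem}, every pattern is in exactly one of the following classes.

\textup{(I)} Every subsystem has a common sample. Then $\Jaff=\Jopt=\Jsdp$ on every instance, and an affine policy is optimal.

\textup{(II)} Some subsystems have a common sample and some do not. Then $\Jopt=\Jsdp$ on every instance, but $\Jaff/\Jopt$ is unbounded over the instances.

\textup{(III)} There is no common sample. Then both $\Jaff/\Jopt$ and $\Jopt/\Jsdp$ are unbounded over the instances, and both $\Jopt$ and $\Jaff$ are NP-hard to approximate within a factor $2^{n^c}$, for every constant $c$.

In particular, affine policies are optimal on all instances if and only if the pattern is in class \textup{(I)}. If $\mathrm P\ne\mathrm{NP}$, then $\Jopt$ can be computed in polynomial time, in the sense of Proposition~\ref{prop:sdp}, if and only if the pattern has a common sample.
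\end{theorem}
\begin{proof}
Since $\tilde S\succ0$, the entries of the common samples are linearly independent elements of $\bigcap_iV_i$. There are at least $n$ of them in class (I), and at least one in class (II). The equalities follow from Theorem~\ref{thm:common}. Proposition~\ref{prop:gap} applies to classes (II) and (III). The other claims in (III) follow from Theorem~\ref{thm:hard}; for the ratio $\Jopt/\Jsdp$, use the $1\times1$ matrix $L=[4]$. Proposition~\ref{prop:sdp} gives the polynomial time algorithm.
\end{proof}

\begin{example}
The full history pattern of Example~\ref{ex:patterns}(a) is in class (I). Its block diagonal truncation is in class (III) for every $N\ge2$. So is the sliding window $O_k=\{t\ge0:k-w\le t\le k\}$ for $N\ge w+2$. One-step delayed sharing is in class (III) for every $q\ge2$, already for $N=1$. Each of these patterns moves to class (I) when all channels also read $x_0$. A single controller that measures some but not all subsystems, from time zero and with full recall, is in class (II).
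\end{example}

\section{Conclusions}\label{s:concl}
We classified the information patterns for Wasserstein covariance steering in which each input reads a nonempty set of samples of the uncontrolled state. The outcome depends only on the common samples. For design, this means that one may truncate or decentralize the gain $\Th$ in any way and still solve the problem globally, provided that one full state remains available to all inputs.

Several questions are left open. In class (II) we have not determined the complexity of finding the best affine policy, and we do not claim that $\Jopt$ is attained. Our hard instances are time-varying, have growing dimension and use singular matrices $A_k$; narrower classes of systems may be easier. Finally, measurements of the true state that violate the condition of Remark~\ref{rem:nested} allow signaling, and are outside our model.

\appendix
We prove the three lemmas used above. The first is a form of the familiar approximation of randomized strategies by pure ones; see, e.g., \cite{MW}, and \cite{YS} for the role of common randomness in teams.

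\begin{lemma}\label{lem:digits}
Let $\eta\sim\cN(0,1)$, and let $\upsilon$ be an auxiliary uniform variable on $(0,1)$, independent of everything else. There are Borel maps $\psi_M:\R\to\R^p$ and functions $\eta_M$ of $(\eta,\upsilon)$ such that $(\eta_M,\psi_M(\eta))\sim\cN(0,I_{p+1})$ and $\|\eta_M-\eta\|\to0$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the standard normal distribution function, and let $M$ be a positive integer. The integer part $k$ and the fractional part $\theta$ of $M\Psi(\eta)$ are independent and uniform. Let $\psi_M(\eta)$ be the image of $\theta$ under a Borel map that sends the uniform law to $\cN(0,I_p)$, and let $\eta_M:=\Psi^{-1}((k+\upsilon)/M)$. This pair has the stated law. Since $|\Psi(\eta_M)-\Psi(\eta)|\le1/M$, we have $\eta_M\to\eta$ almost surely. The fourth moments are bounded, so the convergence holds in $L^2$.
\end{proof}

The second lemma is a rank reduction step in the spirit of \cite{SZ,Beck}.

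\begin{lemma}\label{lem:absorb}
Let $Z\in\R^{n\times n}$, $U\in\R^{p\times n}$, $\beta\in\R^p$ and $h:=H\beta$. There is $a\in\R^n$ such that
\begin{gather*}
(Z+ha\t)(Z+ha\t)\t=ZZ\t+hh\t,\\
\|U+\beta a\t\|_F^2\le\|U\|_F^2+|\beta|^2.
\end{gather*}
\end{lemma}
\begin{proof}
If $h=0$, take $a=0$. Otherwise the map $e\mapsto Ze$ from $\R^n$ to $\R^n/\R h$ has a nontrivial kernel. So $Ze=\gamma h$ for some unit vector $e$ and scalar $\gamma$. For $a=te$, the first requirement reads $t^2+2\gamma t=1$. This equation has one positive and one negative root. Choose $t$ at random among the two roots so that $\E t=0$. Then $\E t^2=1$, and hence $\E\|U+t\beta e\t\|_F^2=\|U\|_F^2+|\beta|^2$. One of the roots therefore meets the second requirement.
\end{proof}

The last lemma uses the spectral approach to maximal correlation, which Witsenhausen \cite{Wit75} applied to limit the agreement between two parties with dependent observations. Here the whole top of the spectrum is matched, and this determines the outputs up to signs.

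\begin{lemma}\label{lem:rigid}
Let $(y,y')$ be as in \eqref{eq:mehler}, with the correlations \eqref{eq:rho}, and let $(y,y')$, $\chi$, $\chi'$ be independent. Let $\bar v$ be a function of $(y,\chi)$ and $\bar v'$ a function of $(y',\chi')$. Suppose that a pair $(\tilde y,\tilde y')$ with the law of $(y,y')$ satisfies $\|\bar v-\tilde y\|\le\delta$ and $\|\bar v'-\tilde y'\|\le\delta$, where $\delta\le1/2$. Then, for some $s\in\{-1,1\}^r$,
\[
\|\tilde y'-\diag(s)\,y'\|\le24\,r^{3/2}\sqrt\delta.
\]
\end{lemma}
\begin{proof}
Centering $\bar v$ and $\bar v'$ does not increase the two distances, so we assume that they are centered. Let $e_j$ be orthonormal eigenvectors of $\Cov\bar v$. Then
\[
\sum_j(\|e_j\t\bar v\|-1)^2\le\sum_j\|e_j\t(\bar v-\tilde y)\|^2\le\delta^2.
\]
Hence $\phi:=(\Cov\bar v)^{-1/2}\bar v$ is well defined, has orthonormal entries, and satisfies $\|\phi-\bar v\|\le\delta$. So $\|\phi-\tilde y\|\le2\delta$. Define $\phi'$ from $\bar v'$ in the same way. Then $\langle\phi_j,\phi_j'\rangle\ge\rho_j-4\delta$.

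Let $T:=\E[\,\cdot\mid y,\chi]$. Since $\|T\phi_j'\|\ge\langle\phi_j,\phi_j'\rangle$ and $\rho_j<1/2$,
\begin{equation}\label{eq:low}
\|T\phi_j'\|^2\ge\rho_j^2-4\delta.
\end{equation}
For a centered function $w$ of $(y',\chi')$, independence gives $Tw=\E[\,\E[w\mid y']\mid y]$. So, by \eqref{eq:mehler},
\[
\|Tw\|^2=\sum_{\kappa\ne0}\rho^{2\kappa}\langle w,h_\kappa(y')\rangle^2.
\]
The weights of degree one are $\rho_1^2>\dots>\rho_r^2>1/9$, and all the others are below $1/16$. Each $\rho_k^2$ thus exceeds all smaller weights by at least $\gamma:=1/(30r)$. Let $\Pi_k$ be the orthogonal projection onto the span of $y_1',\dots,y_k'$, with $\Pi_0:=0$. For $\|w\|=1$ and $1\le k\le r$ we obtain
\[
\|Tw\|^2\le\rho_k^2+\sum_{l\le k}(\rho_l^2-\rho_k^2)\langle w,y_l'\rangle^2-\gamma\|w-\Pi_kw\|^2.
\]
Sum this over $w=\phi_1',\dots,\phi_k'$, and use Bessel's inequality $\sum_j\langle\phi_j',y_l'\rangle^2\le1$. Comparing with \eqref{eq:low} gives
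\[
d_k:=\sum_{j\le k}\|\phi_j'-\Pi_k\phi_j'\|^2\le\frac{4k\delta}\gamma\le120\,r^2\delta.
\]
Bessel's inequality also gives $\sum_{j\le k}\|\Pi_{k-1}\phi_j'\|^2\le k-1$, that is, $\|\Pi_{k-1}\phi_k'\|^2\le d_{k-1}$. Therefore
\[
1-\langle\phi_k',y_k'\rangle^2\le d_{k-1}+d_k\le240\,r^2\delta.
\]
Choose $s_k\in\{-1,1\}$ with $s_k\langle\phi_k',y_k'\rangle\ge0$. Then $\|\phi_k'-s_ky_k'\|^2\le480\,r^2\delta$. Summing over $k$ and using $\|\phi'-\tilde y'\|\le2\delta$ completes the proof.
\end{proof}

\end{document}
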